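# A Sharp Worst-Case Sample Size for Forward Selection with Sequential Hold-Out Validation on Incoherent Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Selection (FS) with sequential cross-validation (SeqCV) adds variables on a training sample until the validation error first fails to fall. We find the worst-case sample size, with its exact leading constant, at which the single-split procedure recovers the true model. The setting is Gaussian linear regression with $k\to\infty$ active variables among $p\ge 2k$, correlations at most $\rho/k$ for a fixed $\rho<1/2$, and a bounded training-to-validation ratio. The noise level and the spread of the coefficients are arbitrary.

The threshold is the largest of three explicit terms. Two concern the FS path. The third comes from the stopping rule, which can halt too soon on a correct path. The same sample size suffices for sub-Gaussian data when $k^2\log p$ is of smaller order than the training size. As a by-product, we show that a training fraction below $1/3$ never lowers the threshold.

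## 1 Introduction

Suppose we observe $n$ independent copies of $(x_1,\dots,x_p,y)$, where

$$y=\sum_{j=1}^p\beta_jx_j+\epsilon .$$

The noise $\epsilon$ is independent of the predictors and has variance $\sigma^2$. The support $J_*$ of $\beta$ has $k$ elements, and each nonzero coefficient has magnitude at least $\beta_{min}$. Write $\lambda=\sigma^2/\beta_{min}^2$. The procedure FS+SeqCV builds a greedy path on $n_c$ training cases and uses the other $n_v$ cases to decide where to stop.

Wieczorek (2018, Theorem 4.1) gives conditions under which FS+SeqCV selects $J_*$ with probability tending to one, for sub-Gaussian designs with coherence below $1/(2k-1)$. That argument uses balanced coefficients together with

$$\beta_{min}\ge ck\sigma\sqrt{\frac{\log p}{n_c}},\qquad \frac{k^2p^2\log p}{n_c}\to0,\qquad \frac{n_c}{n_v}\,kp^2\log p\to0 .$$

These conditions force $n\gg p^4$, and the thesis conjectures that the factors $p^2$ can be removed.

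We determine how many observations the procedure needs. Assume that the data are Gaussian, $k\to\infty$, $p\ge2k$, $n_c/n_v$ is bounded, and the coherence is at most $\rho/k$ for a fixed $\rho<1/2$. Theorem 2.1 gives an explicit $n^*$ such that the worst-case success probability tends to one if $n\ge(1+\eta)n^*$ and to zero if $n\le(1-\eta)n^*$, for any fixed $\eta>0$. For example, with independent predictors, $\lambda=o(k)$ and a fixed training fraction $\gamma=n_c/n$,

$$n^*\sim\max\left\{\frac{2k\log p}{\gamma},\ \frac{8k\log k}{\gamma(1-\gamma)}\right\}.$$

The first entry is the cost of finding a correct path. The second is the cost of not stopping early on it.

### 1.1 Motivation

An exact constant answers two questions that a rate leaves open. One is how much a data-driven stopping rule costs compared with knowing $k$. The other is how to split the sample, since all fixed values of $\gamma$ give the same rate. Both answers depend on early stopping, which also appears in the large-$k$ simulations of Wieczorek (2018, Section 6.1).

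### 1.2 Related work

**FS+SeqCV.** The closest work is Wieczorek (2018) and its journal version, Wieczorek and Lei (2022). Section 4.2 of the thesis suggests that the best of many spurious variables is fitted so badly that validation will reject it. Our Proposition 2.5 follows this intuition.

**Greedy paths.** Tropp (2004) and Cai and Wang (2011) give coherence conditions for Orthogonal Matching Pursuit (OMP) on fixed designs. Amiraz et al. (2021) give upper and lower bounds on the required $\beta_{min}$, which agree to first order when $\log k=o(\log p)$ and the coherence is small. For independent Gaussian predictors and $\lambda=o(k)$, Fletcher and Rangan (2012) show that $(2+\eta)k\log(p-k)$ observations suffice for OMP, under a mild bound on $\|\beta\|$. Joseph (2013) obtains the order $(k+\lambda)\log p$ and allows incoherent Gaussian designs. The expression $\sqrt{2\log p}+\sqrt{2\log k}$ in our second term is the familiar exact-recovery boundary (Genovese et al., 2012; Butucea et al., 2018).

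So the order of $n^*$ is known to be attainable by greedy methods that stop at a tuned threshold, and our two path terms have familiar forms at $\rho=0$. Our contribution is the exact threshold for the cross-validated rule, including its stopping term and its dependence on $\rho$.

**Stopping rules.** With a fixed set of linear models, consistent cross-validation generally needs $n_c/n_v\to0$ (Shao, 1993). Feng and Yu (2019) use validation-dominated splits on high-dimensional penalized paths. Ward (2009) and Zhang et al. (2016) bound the reconstruction error of cross-validated OMP. Ing and Lai (2011) obtain consistency by combining a greedy path with an information criterion and trimming. None of these gives an exact threshold for SeqCV.

**Borrowed ideas.** Following a path restricted to the true variables is due to Tropp and Gilbert (2007). Fletcher and Rangan (2012) observed that the scores of a spurious variable along such a path are values of a Brownian motion. Early stopping depends instead on the true variables, which are not independent of the path. We reach them through a leave-out argument (Lemma 5.3). The bound on partial covariances in Lemma 5.1 has counterparts in Herzet et al. (2012) and Wieczorek (2018, Lemma 8.1). The covariance matrix in Lemma 5.4 is a population version of designs in Wieczorek (2018, Section 1.4.2) and Amiraz et al. (2021).

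### 1.3 Notation and definitions

Take $J_*=\{1,\dots,k\}$, and set $x_0=\epsilon/\sigma$ and $\beta_0=\sigma$. Let $H$ be the span of $x_0,\dots,x_p$, and $H_*$ the span of $x_0,\dots,x_k$. For $z,z'\in H$, write $\langle z,z'\rangle=\mathbb E zz'$. Write $\langle z,z'\rangle_c$ and $\langle z,z'\rangle_v$ for the averages of $zz'$ over the training and validation samples. The corresponding norms are $\|\cdot\|$, $\|\cdot\|_c$ and $\|\cdot\|_v$. Data-dependent coefficients are held fixed when computing $\langle\cdot,\cdot\rangle$.

We abbreviate

$$\tau^2=\frac{2\log p}{n_c},\qquad K=k\tau^2,\qquad \Lambda=\lambda\tau^2,\qquad \theta=\frac{\log k}{\log p},\qquad q=\frac{n_c}{n_v}.$$

"With high probability" (whp) means with probability tending to one. In such statements, $o(\cdot)$ refers to a deterministic null sequence and is uniform over steps and variables. The constants $c,C$ may change between lines.

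### 1.4 Background

FS starts from $\hat J_0=\emptyset$ and repeatedly adds the variable that most reduces the training residual sum of squares (RSS). Ties go to the smallest index. Let $\widehat{MSE}(J)$ be the validation mean squared error of the least squares fit trained on model $J$. SeqCV returns $\hat J_{\hat k}$, where

$$\hat k=\min\{t\ge1:\widehat{MSE}(\hat J_t)\le\widehat{MSE}(\hat J_{t+1})\}.$$

If there is no such $t$, it returns the last model on the path.

The *restricted path* $J_0\subset\dots\subset J_k$ is FS with candidates limited to $J_*$. Write $J_{t+1}=J_t\cup\{j_t\}$ and $R_t=J_*\setminus J_t$. Correct selection requires $\hat J_t=J_t$ for all $t\le k$.

Let $H_t$ be the span of $\{x_j:j\in J_t\}$. Let $P_t$ and $\hat P_t$ be the projections onto $H_t$ under $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_c$. For $1\le j\le p$, define

$$y_t=y-P_ty,\qquad f_t=y-\hat P_ty,\qquad w_{jt}=x_j-\hat P_tx_j,$$

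$$g_{jt}=\langle x_j,y_t\rangle,\qquad \hat g_{jt}=\langle x_j,f_t\rangle_c,\qquad \sigma_t=\|y_t\|,\qquad \omega_t=\tau\sigma_t,\qquad M_t=\max_{j\in R_t}|\beta_j| .$$

We call $g_{jt}$ the population score and $\hat g_{jt}$ the training score. Adding $j$ to $J_t$ lowers the training mean squared error by $\hat g_{jt}^2/\|w_{jt}\|_c^2$. It lowers the validation error by

$$D_{jt}=2\hat\beta\,\langle w_{jt},f_t\rangle_v-\hat\beta^2\|w_{jt}\|_v^2,\qquad\text{where }\hat\beta=\hat g_{jt}/\|w_{jt}\|_c^2. \tag{1.1}$$

## 2 Model-selection consistency of FS+SeqCV

### 2.1 Sharp conditions

**Assumption 1.** The predictors are centered and have unit variances. Their pairwise correlations are at most $\mu=\rho/k$ in absolute value, for a fixed $\rho\in[0,1/2)$. The noise is centered and independent of them, with $\sigma>0$. Also $|\beta_j|\ge\beta_{min}>0$ for $j\in J_*$.

**Assumption 2.** As $n\to\infty$, we have $k\to\infty$, $p\ge2k$ and $n_c/n_v=O(1)$.

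**Assumption 3.** One of the following holds.

- **(G)** The predictors and noise are jointly Gaussian.
- **(S)** We have $k^2\log p/n_c\to0$, and $\|z\|_{\psi_2}\le C\|z\|$ for every linear combination $z$ of $\epsilon$ and at most $k+1$ predictors. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

Put $\kappa=\rho/(1-\rho)$ and $\Psi=\max\{\Psi_1,\Psi_2,\Psi_3\}$, where

$$\Psi_1=\frac{2\,[\lambda+(1-\rho)k]\log p}{(1-2\rho)^2\,n_c},\qquad \Psi_2=\frac{2\lambda\,(\sqrt{\log p}+\sqrt{\log k})^2}{n_c},$$

$$\Psi_3=\max_{1/2\le r\le1}\ \frac{2\,[\lambda(r+\kappa)^2+(1+\kappa)k]\log k}{n_c(1-r)^2+n_v(r-\frac12)^2}.$$

For a given training fraction $\gamma$, the product $n^*(\gamma)=n\Psi$ depends only on $(k,p,\lambda,\rho,\gamma)$.

**Theorem 2.1.** *Assume 2.*

*(a) If $\limsup\Psi<1$, then $\mathbb P(\hat J_{\hat k}=J_*)\to1$ for every sequence of models satisfying Assumptions 1 and 3.*

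*(b) If $\liminf\Psi>1$, then $\inf\mathbb P(\hat J_{\hat k}=J_*)\to0$. The infimum is over Gaussian models satisfying Assumption 1 with the given $k,p,\sigma,\beta_{min},\rho$.*

*Proof.* In case (a), Proposition 2.4 shows that whp FS follows the restricted path and the validation error falls at each of its $k$ steps. By Proposition 2.5, the error rises at the next step.

In case (b), every subsequence has a further subsequence along which each $\Psi_i$ converges in $[0,\infty]$. If the limit of $\max\{\Psi_1,\Psi_2\}$ exceeds one, apply Proposition 2.6. Otherwise apply Proposition 2.7. □

When $k\to\infty$, the conditions used by Wieczorek (2018) give $\Psi\to0$. Part (a) therefore contains the earlier theorem whenever $k\to\infty$, $p\ge2k$ and the coherence stays a fixed fraction below $1/(2k-1)$. It allows $p\gg n$ and a fixed split ratio, and it needs no balance among the coefficients. We do not treat bounded $k$ or coherence approaching that boundary.

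**Corollary 2.2.** *Take a fixed number of data-independent splits, each meeting the conditions of Theorem 2.1(a), and apply the stopping rule to the averaged validation errors. Then whp $\hat k=k$, and $k$ steps of FS on any training set, or on the whole sample, return $J_*$.*

*Proof.* By a union bound, each of the first $k+1$ changes in validation error has the required sign in every split, and hence on average. For the whole sample, Proposition 2.4(a) involves no validation data, and replacing $n_c$ by $n$ lowers $\Psi_1$ and $\Psi_2$. □

This includes $V$-fold cross-validation with fixed $V$. For several splits we claim sufficiency only.

### 2.2 On the effect of $k$

Here is an informal reading of $\Psi_3$. Suppose the leading training scores are near $a$, and a weaker true variable has population score $ra$. A training error of $(1-r)a$ lets it enter ahead of its turn, with an inflated coefficient. By (1.1), a validation error of $(r-\frac12)a$ in the other direction then stops the procedure. The denominator of $\Psi_3$ measures how unlikely this pair of errors is. The factor $\log k$ appears because one such variable among $k$ is enough.

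This term can be the largest. Let $\rho=0$, $\lambda=o(k)$ and $k=p^\theta$ with fixed $\theta\in(1/4,1)$. Take $n_c\sim ck\log p$ with $2<c<8\theta$. The Gaussian FS path is then correct whp. But the choice $r=1/2$ gives $\liminf\Psi_3>1$, so SeqCV fails in the worst case however large the validation sample is.

### 2.3 Supporting results

Propositions 2.3 to 2.5 assume 1, 2, 3 and

$$K+\Lambda=O(1). \tag{2.1}$$

Condition (2.1) holds whenever $\Psi_1$ is bounded. All proofs are in Section 5.

#### 2.3.1 Scores along the path

**Proposition 2.3.** *There are nonnegative random variables $U_1,\dots,U_p$ and $W_1,\dots,W_k$ such that whp, for all $t<k$,*

$$|\hat g_{jt}-g_{jt}|\le\sigma_tU_j/\sqrt{n_c}+o(M_t)\qquad(j\notin J_t), \tag{2.2}$$

$$|\langle w_{jt},f_t\rangle_v-g_{jt}|\le\sigma_tW_j/\sqrt{n_v}+o(M_t)\qquad(j=j_t), \tag{2.3}$$

$$\sum_{j\in R_t}|\hat g_{jt}-g_{jt}|=o(kM_t), \tag{2.4}$$

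$$\max_{j\le p}U_j^2\le(2+o(1))\log p,\qquad \max_{j\le k}\,(U_j^2+W_j^2)\le2\log k+o(\log p). \tag{2.5}$$

The variables $U_j$ do not depend on $t$. A union bound over the $k$ steps would lose the constant in Theorem 2.1.

#### 2.3.2 Underfitting and overfitting

**Proposition 2.4.** *(a) If $\limsup\max\{\Psi_1,\Psi_2\}<1$, then $\hat J_k=J_*$ whp. (b) If also $\limsup\Psi_3<1$, then whp $D_{j_t,t}>0$ for all $t<k$.*

**Proposition 2.5.** *Let $h$ be the variable that FS would add to $J_*$. Then $D_{hk}<0$ whp.*

#### 2.3.3 Each term is necessary

The next two results assume 2. Their infima are as in Theorem 2.1(b).

**Proposition 2.6.** *If $\liminf\max\{\Psi_1,\Psi_2\}>1$, then $\inf\mathbb P(\hat J_k=J_*)\to0$.*

**Proposition 2.7.** *If (2.1) holds and $\liminf\Psi_3>1$, then $\inf\mathbb P(\hat J_{\hat k}=J_*)\to0$.*

## 3 Choice of split ratio

Wieczorek (2018, Chapter 5) suggests $\gamma=1/10$ for large samples with a strong signal, in order to prevent overfitting. In our regime overfitting disappears at every fixed $\gamma$, so we can choose $\gamma$ to minimize $n^*(\gamma)$.

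**Corollary 3.1.** *For all $k,p,\lambda,\rho$, the threshold $n^*(\gamma)$ is nonincreasing on $(0,1/3]$, and $n^*(\gamma)\ge(32k+18\lambda)\log k$ for every $\gamma$.*

*Now let $\rho=0$, fix $\gamma$, and let $\log k/\log p\to\theta\in(0,1]$.*

*(a) If $\lambda/k\to0$, then*

$$\frac{n^*(\gamma)}{2k\log p}\to\frac1\gamma\max\left\{1,\frac{4\theta}{1-\gamma}\right\}.$$

*This limit is smallest at $\gamma=\max\{1/2,\,1-4\theta\}$.*

*(b) If $\lambda/k\to\infty$, then*

$$\frac{n^*(\gamma)}{2\lambda\log p}\to\max\left\{\frac{(1+\sqrt\theta)^2}{\gamma},\ \theta\Big(\frac1\gamma+\frac4{1-\gamma}\Big)\right\}.$$

*This limit is smallest at $\gamma=(1+2\sqrt\theta)/(1+2\sqrt\theta+4\theta)$.*

In case (a), FS with known $k$ can train on the whole sample and has threshold $2k\log p$. For $\theta\ge1/8$, SeqCV with its best split needs $32k\log k$ observations, which is $16\theta$ times as many.

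## 4 Conclusions

For incoherent Gaussian designs with growing $k$, the worst-case sample size of single-split FS+SeqCV is set by three failures. A spurious variable can win while many true variables remain ($\Psi_1$). It can beat the true variable most weakened by noise ($\Psi_2$). Or a true variable can enter too soon and trigger the stopping rule ($\Psi_3$).

These are first-order results, and we have not assessed their accuracy at moderate sample sizes. We also leave open the exact threshold for $V$-fold averaging, where different folds may add different variables at the same step.

## 5 Proofs and Lemmas

The lemmas in Section 5.2 do not depend on Section 5.1. Whenever (2.1) holds, we work on the event of Lemma 5.2. We write

$$s(r)^2=\Lambda(r+\kappa)^2+(1+\kappa)K,$$

so that

$$\Psi_1=\frac{s(1)^2}{(1-\kappa)^2},\qquad \Psi_2=\Lambda(1+\sqrt\theta)^2,\qquad \Psi_3=\max_{1/2\le r\le1}\frac{\theta\,s(r)^2}{(1-r)^2+(r-\frac12)^2/q}. \tag{5.1}$$

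For $r>0$, the function $s(r)$ is nondecreasing and $s(r)/r$ is nonincreasing.

### 5.1 Proofs

#### 5.1.1 Proof of Proposition 2.3

Define two linear functionals on $H$:

$$\mathcal E_t(z)=\langle z,f_t\rangle_c-\langle z,y_t\rangle,\qquad \mathcal F_t(z)=\langle z-\hat P_tz,\ f_t-y_t\rangle .$$

Then $\mathcal E_t(x_j)=\hat g_{jt}-g_{jt}$ and $\mathcal F_t(x_j)=\langle w_{jt},f_t\rangle-g_{jt}$. Because $f_t-y_t\in H_t$, we also have $\mathcal F_t(z)=\langle P_tz-\hat P_tz,f_t-y_t\rangle$. With $\delta,\delta'$ as in Lemma 5.2, it follows for $t\le k$ that

$$|\mathcal E_t(z)|\le4\delta\sigma_t\|z\|\quad(z\in H_*),\qquad |\mathcal F_t(z)|\le4\delta\delta'\sigma_t\|z\|\quad(z\in H_*+\mathbb Rx_j). \tag{5.2}$$

Apply the first bound to a signed sum of the $x_j$, $j\in R_t$. This bounds the sum in (2.4) by $Ck\sigma_t/\sqrt{n_c}$, which is $o(kM_t)$ by Lemma 5.1(d).

Say that variables $U_j\ge0$ have *normal tails* if $\mathbb P(U_j>z)\le p^{o(1)}e^{-z^2/2}$, uniformly in $j$ and in $0\le z\le2\sqrt{\log p}$. Truncation at $2\sqrt{\log p}$ whp changes none of $p$ such variables. Integrating the tail shows that the truncated variables satisfy $\mathbb Ee^{U_j^2/2}\le p^{o(1)}$. We always make this truncation.

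We first construct $U_j$ with normal tails that satisfy (2.2) and do not use the validation sample. We also show that

$$\mathcal F_t(x_j)=o(M_t)\qquad(t<k,\ j\notin J_t). \tag{5.3}$$

**Training scores under (S).** Here $\delta\delta'=o(n_c^{-1/2})$, so (5.2) gives (5.3). Next, decompose

$$\mathcal E_t(x_j)=\langle x_j,\epsilon\rangle_c+\big[\langle x_j,f_t-\epsilon\rangle_c-\langle x_j,f_t-\epsilon\rangle\big]+\langle P_tx_j,f_t-y_t\rangle .$$

The last term is at most $2\delta\sigma_t/\sqrt k=o(M_t)$ in absolute value.

The variable $f_t-\epsilon$ is a combination of $x_1,\dots,x_k$, with norm at most $\|y_t-\epsilon\|+2\delta\sigma_t\le C\sqrt kM_t$. Its coefficients therefore have $\ell_1$ norm at most $CkM_t$. By Lemma 5.5(a), whp all entries of the training Gram matrix are within $C\tau=o(1/k)$ of their means. So the bracket is $o(M_t)$.

Take $U_j=\sqrt{n_c}\,|\langle x_j,x_0\rangle_c|$. Since $x_jx_0$ has variance one, these variables have normal tails by Lemma 5.5(a).

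**Proof of (5.3) under (G).** We use the variables $\xi_{jA}$ and the partners of Lemma 5.3. Define $u_t\in H_t$ by requiring $\langle z,u_t\rangle_c=\langle z,f_t-y_t\rangle$ for all $z\in H_t$. Then $\|u_t\|_c\le C\delta\sigma_t$, and

$$\mathcal F_t(\xi)=-\langle\hat P_t\xi,u_t\rangle_c=-\langle\xi,u_t\rangle_c\qquad\text{whenever }\xi\perp H_t. \tag{5.4}$$

Choose a partner $l$ for $\mathcal F_t$. Parts (b) to (d) of Lemma 5.3 give

$$|\mathcal F_t(x_j)|\le C\delta\,\omega_t\|\xi_{j\{l\}}\|+o(M_t)=o(M_t).$$

**Training scores under (G).** Let $m=\lceil\log\log k\rceil$ and $N=\lceil2(2m)^m\log k\rceil=k^{o(1)}$. Let $\mathcal A$ consist of $\{0\}$ and of $N$ uniformly random $m$-subsets of $J_*$, drawn independently of each other and of the data.

Fix $j$ and $A$, and let $f'_t$ be the fitted residuals along the $(j,A)$-path of Lemma 5.3. Define

$$U_{jA}=\max\left\{\frac{\sqrt{n_c}\,|\langle\xi_{jA},f'_t\rangle_c|}{\|\xi_{jA}\|\,\|f'_t\|_c}\ :\ \frac13\le\frac{\|f'_t\|_c^2}{\|\beta_A\|^2}\le13k\right\}.$$

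Set $U_{jA}=0$ if no step qualifies or if $\xi_{jA}=0$.

Nested residuals satisfy $\langle f'_t,f'_{t'}\rangle_c=\min\{\|f'_t\|_c^2,\|f'_{t'}\|_c^2\}$. Condition on the data that determine the $(j,A)$-path. By Lemma 5.3(a), the variables $\sqrt{n_c}\langle\xi_{jA},f'_t\rangle_c/\|\xi_{jA}\|$ are then distributed as a standard Brownian motion at the times $\|f'_t\|_c^2$. Lemma 5.5(c) and a union bound over $\mathcal A$ show that $U_j=\max_{A\in\mathcal A}U_{jA}$ has normal tails.

Now fix $t<k$ and consider the partners for $\mathcal E_t$. For any nonempty set $A$ of partners and any $j\notin J_t$, Lemma 5.3 gives

$$\mathcal E_t(x_j)=\langle\xi_{jA},f_t\rangle_c+o(M_t),\qquad f'_t=f_t. \tag{5.5}$$

If fewer than $k/m$ partners lie in $J_*$, then Lemma 5.3(c) provides a partner $l$ with $\beta_l^2\ge m\sigma_t^2/(6k)$. Call such a partner *heavy*. One of three cases must occur.

1. *At least $k/m$ partners lie in $J_*$.* Given the data, a random $m$-subset consists of partners with probability at least $(2m)^{-m}$, for large $k$. So some $A\in\mathcal A$ consists of $m$ partners, except with probability at most $k^{-2}$. Whp this holds for all such $t$ at once.
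2. *The index $0$ is a heavy partner.* Take $A=\{0\}$.
3. *Some $l\in R_t$ is a heavy partner.* Then $\sigma_t^2\le6kM_t^2/m$, so $\omega_t=o(M_t)$. Take $A=\{l\}$. Equation (5.5) and parts (b) and (d) of Lemma 5.3 give $\mathcal E_t(x_j)=o(M_t)$.

In the first two cases, $m\sigma_t^2/(12k)\le\|\beta_A\|^2\le2\sigma_t^2$. Since $\|f_t\|_c=(1+o(1))\sigma_t$, step $t$ qualifies in the definition of $U_{jA}$. By Lemma 5.3(b) and the truncation of $U_j$,

$$|\langle\xi_{jA},f_t\rangle_c|\le(1+o(1))\frac{U_j}{\sqrt{2\log p}}\,\omega_t\|\xi_{jA}\|\le\frac{\sigma_tU_j}{\sqrt{n_c}}+o(M_t).$$

This proves (2.2).

**Validation scores.** Condition on the training sample and on $\mathcal A$, and suppose that the preceding bounds hold. If they do not, set all $W_j=0$. For $j=j_t$, the product $w_{jt}f_t$ has sub-exponential norm at most $C\sigma_t$. Let $\varsigma_t$ be the larger of $\sigma_t$ and the standard deviation of this product.

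Under (G), its variance is $\|w_{jt}\|^2\|f_t\|^2+\langle w_{jt},f_t\rangle^2$. So $\varsigma_t\le(1+o(1))\sigma_t+CM_t$, by (5.3). Under (S), writing $f_t=\epsilon+(f_t-\epsilon)$ gives $\varsigma_t\le(1+o(1))\sigma_t+C\sqrt kM_t$. We have $\tau\to0$ in the first case and $\sqrt k\tau\to0$ in the second. Thus $\tau\varsigma_t\le\omega_t+o(M_t)$ in both.

Set

$$W_j=\sqrt{n_v}\,|\langle w_{jt},f_t\rangle_v-\langle w_{jt},f_t\rangle|/\varsigma_t .$$

These variables have normal tails conditionally, by Lemma 5.5(a). Equation (2.3) now follows from (5.3) and the boundedness of $q$.

Finally, $\mathbb Ee^{U_j^2/2}\le p^{o(1)}$ for $j\le p$, and $\mathbb Ee^{(U_j^2+W_j^2)/2}\le p^{o(1)}$ for $j\le k$. Markov's inequality and union bounds give (2.5). □

#### 5.1.2 Proof of Proposition 2.4

We show that both conclusions hold on the event of Proposition 2.3 for all large $n$. Otherwise, choose an offending outcome and step $t<k$ for infinitely many $n$. Rescale $y$ so that $M_t=1$.

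Pass to a subsequence along which $K,\Lambda,\theta,q$ converge, keeping the same letters for their limits. With $b_t$ as in Lemma 5.1, we may also assume that these bounded quantities converge:

$$\max_{j\in R_t}|\hat g_{jt}|\to a,\quad b_t\to b,\quad \omega_t\to\omega,\quad \frac{|R_t|}k\to\nu,\quad \frac{\|\beta_{R_t}\|_1}k\to\ell,\quad \beta_{min}\to d\le1 .$$

The definition of $b_t$ gives $b(1-\rho+\rho\nu)=\rho\ell$. Summing $|\beta_j|\le|g_{jt}|+b_t$ over $R_t$ and using (2.4) gives $\ell\le\nu(a+b)$. Hence

$$b\le\kappa\nu a,\qquad \nu d\le\ell\le(1+\kappa)\nu a. \tag{5.6}$$

Lemma 5.1(c) and (2.4) give

$$\omega^2\le\Lambda d^2+K\ell a\le\Lambda d^2+(1+\kappa)K\nu a^2. \tag{5.7}$$

Applying (2.2) and (2.5) to the largest remaining coefficient gives

$$1\le a+b+\sqrt\theta\,\omega. \tag{5.8}$$

**Part (a).** Every spurious training score is at most $b+\omega+o(1)$ in absolute value, and all the norms $\|w_{jt}\|_c$ tend to one. It therefore suffices to show that $a>b+\omega$.

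If $\nu>0$, then $d\le(1+\kappa)a$ by (5.6), so $\omega\le s(1)a$ by (5.7). Thus $b+\omega\le(\kappa+s(1))a$, and (5.8) forces $a>0$. The condition on $\Psi_1$ gives $\kappa+s(1)<1$, as required.

If $\nu=0$, then $b=0$ and $\omega\le\sqrt\Lambda$. By (5.8) and the condition on $\Psi_2$,

$$a\ge1-\sqrt{\theta\Lambda}>\sqrt\Lambda\ge\omega .$$

In both cases FS chooses $j_t$, which is the desired contradiction.

**Part (b).** Suppose that $D_{jt}\le0$ for $j=j_t$. The argument just given shows that $a>0$. After a sign change and a further subsequence,

$$\hat g_{jt}\to a,\qquad g_{jt}\to ra,\qquad (U_j,W_j)/\sqrt{2\log p}\to(z_1,z_2),$$

where $r\in\mathbb R$ and $z_1^2+z_2^2\le\theta$.

Since $d\le|r|a+b\le(|r|+\kappa)a$, inequality (5.7) gives $\omega\le s(|r|)a$. By (1.1), $D_{jt}\le0$ implies $\limsup\langle w_{jt},f_t\rangle_v\le a/2$. So (2.2) and (2.3) yield

$$|1-r|\le s(|r|)\,z_1,\qquad r-\tfrac12\le\sqrt q\,s(|r|)\,z_2. \tag{5.9}$$

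These inequalities remain true when $r$ is replaced by the nearest point of $[1/2,1]$:

- For $r>1$, divide the second by $r$ and use $s(r)/r\le s(1)$.
- For $|r|\le1/2$, use $s(|r|)\le s(1/2)$ in the first.
- For $r<-1/2$, divide the first by $2|r|$ and use $s(|r|)/(2|r|)\le s(1/2)$.

In each case the other inequality becomes trivial. So we may take $r\in[1/2,1]$.

If $q>0$, then (5.9) gives $(1-r)^2+(r-\frac12)^2/q\le\theta s(r)^2$. If $q=0$, it gives $r=1/2$ and $1/4\le\theta s(1/2)^2$. Either way, the ratio defining $\Psi_3$ has limit at least one at this fixed $r$. This contradicts $\limsup\Psi_3<1$. □

#### 5.1.3 Proof of Proposition 2.5

At $t=k$ we have $y_k=\epsilon$, so all population scores vanish. Let $\Gamma=\max_{j>k}|\hat g_{jk}|$. The coefficient $\hat\beta$ of $h$ satisfies $|\hat\beta|=(1+o(1))\Gamma$. Chebyshev's inequality, applied conditionally on the training sample, gives

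$$\langle w_{hk},f_k\rangle_v=\mathcal F_k(x_h)+O_p(\sigma/\sqrt{n_v}).$$

By (1.1) and the boundedness of $q$, it is enough to show that $\sqrt{n_c}\,\Gamma/\sigma\to\infty$ in probability and that $\mathcal F_k(x_h)=o_p(\Gamma)$.

Under (G), write $x_j^*=x_j-P_kx_j$ for $j>k$. Then $\hat g_{jk}=\langle x_j^*,f_k\rangle_c$. The $x_j^*$ are independent of $H_*$, and their covariance matrix is entrywise within $O(1/k)$ of the identity. Lemma 5.5(b) gives $\Gamma\ge(1-o_p(1))\sigma\tau$. Also $\mathcal F_k(x_h)=\mathcal F_k(x_h^*)$ and $x_h^*=\xi_{h\{0\}}$. So (5.4) and Lemma 5.3(d) give $|\mathcal F_k(x_h)|\le C\delta\sigma\tau$.

Under (S), (5.2) gives $\mathcal F_k(x_h)=o(\sigma/\sqrt{n_c})$. Moreover, for $j>k$,

$$|\hat g_{jk}-\langle x_j,\epsilon\rangle_c|\le(k^{-1/2}+\delta')\,2\delta\sigma=O(\sigma/\sqrt{n_c}).$$

By Lyapunov's theorem, any fixed number of the variables $\sqrt{n_c}\langle x_j,x_0\rangle_c$ converge jointly to independent standard normals. Since $p-k\to\infty$, their maximum over $j>k$ diverges in probability. □

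#### 5.1.4 Proof of Proposition 2.6

Scale so that $\beta_{min}=1$. By passing to subsequences, assume that $K,\Lambda,\theta$ converge, possibly to infinity.

**Case 1: $K+\Lambda\to\infty$.** Take independent predictors and all nonzero coefficients equal to one. We may assume $n_c\ge k$, since otherwise the path is too short.

Put $T=\lfloor k/2\rfloor$ and $S=\lambda+k-T$. For a fixed $T$-subset $J$ of $J_*$, there are chi-squared variables such that

$$RSS(J)=S\chi^2_{n_c-T},\qquad RSS(\emptyset)-RSS(J)\le2T\chi^2_{n_c}+2S\chi^2_T .$$

With probability at least $1-3e^{-k}$, these three variables are respectively at least $cn_c$, at most $Cn_c$ and at most $Ck$. A union bound over at most $2^k$ sets shows that whp

$$\frac{RSS(\emptyset)}{RSS(J_T)}\le1+CT\eta,\qquad\text{where }\eta=\frac1{k+\lambda}+\frac1{n_c}=o\Big(\frac{\log p}{n_c}\Big).$$

Hence some step $t<T$ of the restricted path divides the RSS by at most $1+C\eta$.

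The first such step is independent of the spurious columns. At that step, spurious column $h$ would divide the RSS by $1+Z_h^2/Q_h$. Conditionally, the $Z_h\sim N(0,1)$ and $Q_h\sim\chi^2_{n_c-t-1}$ are all independent. For the $h$ that maximizes $Z_h^2$, this factor is whp at least $1+\log p/(2n_c)$. So FS leaves the restricted path.

**Case 2: finite limits and $\lim\Psi_2>1$.** Use the same model, and put a uniform prior on its support. FS is almost surely equivariant under permutations of the columns. Its success probability is therefore at most that of the Bayes rule on the training data, which minimizes $\|y-\sum_{j\in J}x_j\|_c$ over $k$-sets $J$.

We show that this rule fails by a standard swap argument (compare Fletcher et al., 2009). Let $j$ minimize $\langle x_j,\epsilon\rangle_c$ over $J_*$, and let $h$ maximize $\langle x_h,\epsilon\rangle_c$ over $h>k$. Conditioning on the noise and using Lemmas 5.2 and 5.5(b) gives

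$$\|\epsilon+x_j-x_h\|_c^2-\|\epsilon\|_c^2=2-2\sqrt\Lambda\,(1+\sqrt\theta)+o_p(1).$$

The limit is negative. So whp, replacing $j$ by $h$ improves on $J_*$.

**Case 3: finite limits and $\lim\Psi_1>1$.** Use the model of Lemma 5.4 with $M=1$. At the step $t=t^\circ$, every true training score is at most $1-\rho+o(1)$ in absolute value. For $h>k$,

$$\hat g_{ht}=g_{ht}+\mathcal E_t(x_h-x_h^*)+\langle x_h^*,f_t\rangle_c .$$

The first term is $\rho+o(1)$, and the second is $o(1)$ by (5.2). Given the training values of $x_0,\dots,x_k$, the last terms are independent centered normals with variance $(1+o(1))\sigma_t^2/n_c$. Therefore

$$\max_{h>k}\hat g_{ht}=\rho+\sqrt{\Lambda+(1-\rho)K}+o_p(1)=\rho+(1-2\rho)\sqrt{\Psi_1}+o_p(1).$$

The limit exceeds $1-\rho$, so FS leaves the restricted path. □

#### 5.1.5 Proof of Proposition 2.7

**Choice of model.** Scale so that $\beta_{min}=1$, and let $r_n$ attain the maximum in $\Psi_3$. Pass to a subsequence along which $K,\Lambda,\theta,q$ converge, $r_n\to r$, and $(r_n-\frac12)\sqrt{n_v/n_c}\to\zeta\in[0,\infty]$. In the formula (5.1) for $\Psi_3$, the numerator is bounded and the denominator is bounded away from zero. So $\zeta<\infty$, and

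$$(1-r)^2+\zeta^2<\theta s(r)^2,\qquad r-\tfrac12=\sqrt q\,\zeta .$$

We can therefore choose $z_1,z_2>0$ with

$$z_1^2+z_2^2=\theta,\qquad s(r)z_1>1-r,\qquad s(r)z_2>\zeta. \tag{5.10}$$

Use the model of Lemma 5.4 with $M=(1+\kappa)/(r+\kappa)$. Then $a=1/(r+\kappa)$ and $\omega=s(r)a$. The weak variables $j\le k'$ have population scores $1-\rho M+o(1)=ra+o(1)$.

**Scores barely move during the first $T$ steps.** Apply Lemma 5.3 to the functional $\mathcal E_t-\mathcal E_0$, with a single partner $l$. Its value at $\xi_{j\{l\}}$ is $\langle\xi_{j\{l\}},f_t-y\rangle_c$. Since $\|f_t-y\|_c=o(\sigma_t)$, parts (b) and (d) show that this value is $o(1)$. Thus whp

$$\hat g_{jt}=\langle x_j,y\rangle_c+o(1)\qquad(t\le T,\ j\notin J_t). \tag{5.11}$$

Next condition on the training sample, and let $j=j_t$ with $t<T$. The variable

$$w_{jt}f_t-x_jy=w_{jt}(f_t-y)+(w_{jt}-x_j)y$$

has sub-exponential norm $o(\sigma_0)$. Its mean is $o(1)$, by (5.3) and Lemma 5.4. Since $\sigma_0\sqrt{\log p/n_v}=O(1)$, Lemma 5.5(a) and a union bound give, whp,

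$$\langle w_{jt},f_t\rangle_v=\langle x_j,y\rangle_v+o(1)\qquad(t<T,\ j=j_t). \tag{5.12}$$

**One weak variable has both errors.** For $j\le k$, let $\tilde x_j=x_j-g_{j0}\,y/\sigma_0^2$. These variables are independent of $y$, and their covariance matrix is entrywise within $O(1/k)$ of the identity. Put

$$Z_j=\frac{\sqrt{n_c}\,\langle\tilde x_j,y\rangle_c}{\|y\|_c},\qquad Z'_j=-\frac{\sqrt{n_v}\,\langle\tilde x_j,y\rangle_v}{\|y\|_v}.$$

Then $Z$ and $Z'$ are independent centered Gaussian vectors with that covariance matrix.

Consider the points $(Z_j,Z'_j)/\sqrt{2\log p}$ for $j\le k'$, and note that $\log k'/\log p\to\theta$. By a union bound, they all lie in the centered disc of radius $\sqrt\theta+o_p(1)$. By Lemma 5.5(b), their largest projection onto the unit vector $(z_1,z_2)/\sqrt\theta$ is $\sqrt\theta+o_p(1)$. The point that attains it is therefore within $o_p(1)$ of $(z_1,z_2)$. For its index $j$, (5.10) gives the following limits in probability:

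$$\langle x_j,y\rangle_c\to a':=a\,(r+s(r)z_1)>a,\qquad \langle x_j,y\rangle_v\to a\,(r-\sqrt q\,s(r)z_2)\le a/2 .$$

**That variable stops the procedure.** By (5.11), $j$ has training score $a'+o_p(1)$ at every step up to $T$ at which it is still unselected. At step $t^\circ$, all remaining true scores are at most $a+o(1)$. Hence whp $j=j_t$ for some $t<t^\circ$.

The first index $j_0$ depends only on the training data, so $Z'_{j_0}=O_p(1)$. Because $z_2>0$, whp $j\ne j_0$, and so $t\ge1$. By (1.1), (5.11) and (5.12),

$$D_{jt}\le a'(a-a')+o_p(1),$$

which is negative whp. So either FS has already left the restricted path, or SeqCV stops with at most $t<k$ variables. □

#### 5.1.6 Proof of Corollary 3.1

The terms $n\Psi_1$ and $n\Psi_2$ decrease with $\gamma$. The denominator of $n\Psi_3$ is

$$Q(r)=\gamma(1-r)^2+(1-\gamma)(r-\tfrac12)^2 .$$

With $u=1/r$, we have $Q(r)/r^2=\gamma(u-1)^2+(1-\gamma)(1-u/2)^2$. This is convex in $u$, with derivative $\gamma-1/3$ at $u=4/3$.

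For $\gamma\le1/3$, it follows that $Q(r)/r^2$ is nondecreasing on $[3/4,1]$. Since $s(r)/r$ is nonincreasing, the maximum in $\Psi_3$ is attained in $[1/2,3/4]$. On that interval $Q(r)$ is nondecreasing in $\gamma$, which proves the first claim. The lower bound follows from $Q(3/4)=1/16$.

The limits in (a) and (b) follow from

$$\min_{1/2\le r\le1}Q(r)=\frac{\gamma(1-\gamma)}4,\qquad \max_{1/2\le r\le1}\frac{r^2}{Q(r)}=\frac1\gamma+\frac4{1-\gamma}.$$

In each limit the first term decreases with $\gamma$. In (a), the second term is smallest at $1/2$, and it is the larger one exactly when $\gamma\ge1-4\theta$. In (b), the second term increases on $[1/3,1)$, and the two terms cross at the stated value, which is at least $3/7$. □

### 5.2 Lemmas

Lemmas 5.1 to 5.4 assume 1, 2, 3 and (2.1).

**Lemma 5.1.** *The following hold for $t\le k$ and $j\notin J_t$, with $t<k$ wherever $M_t$ appears.*

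*(a) The covariance matrix of $x_0$ and any $k+1$ predictors has eigenvalues in $[1/2,3/2]$. Also $\|P_tx_j\|^2\le t\mu^2/(1-t\mu)\le1/k$.*

*(b) $|g_{jt}-\beta_j|\le b_t:=\mu\|\beta_{R_t}\|_1/(1-t\mu)$, and $b_t\le M_t$.*

*(c) $\sigma_t^2=\sigma^2+\sum_{l\in R_t}\beta_lg_{lt}$. This lies between $1/2$ and $3/2$ times $\sum_{l\in R_t\cup\{0\}}\beta_l^2$.*

*(d) $\omega_t\le CM_t$, and hence $\sigma_t/\sqrt{n_c}=o(M_t)$.*

*Proof.* Gershgorin's theorem gives the eigenvalue bounds. It also bounds the eigenvalues for $J_t$ below by $1-t\mu$, which gives the rest of (a).

For $j,l\notin J_t$, it follows that $\langle x_j,x_l-P_tx_l\rangle$ differs from $\mathbf 1\{j=l\}$ by at most $\mu+t\mu^2/(1-t\mu)=\mu/(1-t\mu)$. Parts (b) and (c) now follow from (a) and the identity $y_t=\epsilon+\sum_{l\in R_t}\beta_l(x_l-P_tx_l)$. Finally, (c) gives $\omega_t^2\le\frac32(\Lambda+K)M_t^2$. □

**Lemma 5.2.** *Let $\delta=C\sqrt{k/n_c}$ and $\delta'=C\sqrt{(k+\log p)/n_c}$, with $C$ large. Both tend to zero. Whp,*

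$$|\langle z,z'\rangle_c-\langle z,z'\rangle|\le\delta\|z\|\|z'\|\qquad(z,z'\in H_*),$$

*the same bound holds with $\delta'$ on every space $H_*+\mathbb Rx_j$, and both bounds hold for the validation sample. On this event, for all $t\le k$ and $j\notin J_t$,*

$$\|f_t-y_t\|\le2\delta\sigma_t,\qquad \|\hat P_tz-P_tz\|\le2\delta'\|z\|\quad(z\in H_*+\mathbb Rx_j),\qquad \|w_{jt}-x_j\|=o(1).$$

*In particular, all three norms of $w_{jt}$ are $1+o(1)$.*

*Proof.* We have $k/n_c=K/(2\log p)\to0$ and $\log p/n_c=K/(2k)\to0$.

Consider an $N\times d$ matrix with independent isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-cu^2}$, all its singular values are within $C\sqrt d+u$ of $\sqrt N$ (Vershynin, 2012, Theorem 5.39). Apply this in orthonormal bases, with $u=\sqrt k$ for $H_*$ and $u=C\sqrt{\log p}$ for the other spaces.

For $z^\circ=\hat P_tz-P_tz\in H_t$, we then have

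$$(1-\delta')\|z^\circ\|^2\le\|z^\circ\|_c^2=\langle z^\circ,z-P_tz\rangle_c\le\delta'\|z^\circ\|\,\|z-P_tz\|.$$

For $z=y$, the same calculation holds with $\delta$. The claim about $w_{jt}$ follows from Lemma 5.1(a). □

For the next lemma, let $x_0^*,\dots,x_k^*$ be the basis of $H_*$ dual to $x_0,\dots,x_k$. For $j>k$, let $x_j^*=x_j-P_kx_j$. For $1\le j\le p$ and nonempty $A\subset\{0,\dots,k\}$, define

$$\xi_{jA}=x_j^*-\frac{\beta_j}{\|\beta_A\|^2}\sum_{l\in A}\beta_lx_l^* ,$$

where $\|\beta_A\|$ is the Euclidean norm. The *$(j,A)$-path* is FS on the training data with candidates $J_*\setminus(A\cup\{j\})$. The indices in $A$ serve to cancel the dependence of $x_j^*$ on $y$.

**Lemma 5.3.** *Assume (G), and let $j\notin J_t$. In (b) and (c), let $t<k$.*

*(a) For fixed $(j,A)$, the variable $\xi_{jA}$ is independent of $y$ and the candidates of the $(j,A)$-path, taken jointly. If $A\cap J_t=\emptyset$, then this path shares its first $t$ steps with the restricted path, and $\xi_{jA}$ is orthogonal to $H_t$ and $y_t$.*

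*(b) If $m\ge1$ and $\|\beta_A\|^2\ge m\sigma_t^2/(12k)$, then $\omega_t\|\xi_{jA}\|\le\omega_t+o(M_t)+CM_t/\sqrt m$.*

*(c) Let $\mathcal G$ be a linear functional on $H$, possibly data-dependent, with $|\mathcal G(z)|\le C_0\delta\sigma_t\|z\|$ on $H_*$ for a constant $C_0$. Call $l\in R_t\cup\{0\}$ a* partner *for $\mathcal G$ if*

$$\beta_l^2\ge\sigma_t^2/(12k)\qquad\text{and}\qquad|\mathcal G(x_l^*)|\le4C_0\delta|\beta_l| .$$

*The sum of $\beta_l^2$ over the partners is at least $\sigma_t^2/3$. Every nonempty set $A$ of partners satisfies $\mathcal G(x_j)=\mathcal G(\xi_{jA})+o(M_t)$.*

*(d) Let $u_t\in H_t+\mathbb Ry$ be computed by a fixed rule from $J_t$ and the training values of $y$ and $(x_l)_{l\in J_t}$. Then whp, for all $t\le k$, $j\notin J_t$ and $l\in R_t\cup\{0\}$,*

$$|\langle\xi_{j\{l\}},u_t\rangle_c|\le3\tau\,\|\xi_{j\{l\}}\|\,\|u_t\|_c .$$

*Proof.* The dual basis has a Gram matrix with eigenvalues at most $2$. For $1\le j\le k$, we have $\|x_j-x_j^*\|^2=\|x_j^*\|^2-1$. Also $\|x_j^*\|^{-2}$ is the residual variance of $x_j$ given the other true predictors, which is at least $1-1/k$ as in Lemma 5.1(a). Hence for every $j\le p$,

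$$x_j-x_j^*\in H_*,\qquad \|x_j-x_j^*\|\le C/\sqrt k,\qquad \langle x_j^*,y\rangle=\beta_j .$$

(a) We have $\langle\xi_{jA},y\rangle=\beta_j-\beta_j=0$, and $\xi_{jA}$ is orthogonal to every candidate. Joint Gaussianity gives independence. Deleting candidates that have not been chosen does not alter the earlier choices of FS.

(b) We have $\|\xi_{jA}\|\le1+C/\sqrt k+\sqrt2M_t/\|\beta_A\|$ and $\omega_t/\|\beta_A\|\le\sqrt{12K/m}$. Now use Lemma 5.1(d).

(c) The sum of $\beta_l^2$ over $R_t\cup\{0\}$ is at least $2\sigma_t^2/3$. Indices that fail the first requirement contribute at most $\sigma_t^2/6$. Since $\sum_l\mathcal G(x_l^*)^2\le2C_0^2\delta^2\sigma_t^2$, those that fail the second contribute at most $\sigma_t^2/8$. At least $\sigma_t^2/3$ remains. For a set $A$ of partners,

$$|\mathcal G(x_j)-\mathcal G(\xi_{jA})|\le|\mathcal G(x_j-x_j^*)|+4C_0\delta|\beta_j|\le C\sigma_t/\sqrt{n_c}+4C_0\delta M_t=o(M_t).$$

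(d) Fix $(j,l,t)$ and compute $u_t$ along the $(j,\{l\})$-path instead. By (a), the inner product is conditionally centered normal with variance $\|\xi_{j\{l\}}\|^2\|u_t\|_c^2/n_c$. The bound fails with probability at most $2p^{-9}$, and there are at most $p^3$ triples. By (a), the two versions of $u_t$ agree whenever $j,l\notin J_t$. □

**Lemma 5.4.** *Let $\beta_{min}=1$, let $K$ and $\Lambda$ converge, and fix $M\ge1$. Take standard Gaussian true predictors with pairwise correlation $-\mu$. For $h>k$, set*

$$x_h=\alpha(x_1+\dots+x_k)+\sqrt{1-\alpha\rho}\ \eta_h,\qquad \alpha=\frac{\mu}{1-(k-1)\mu},$$

*with new independent standard normals $\eta_h$. Let $\beta_j=1$ for $1\le j\le k'=\lceil k/\log k\rceil$, and $\beta_j=M$ for $k'<j\le k$. With Gaussian noise, this model satisfies Assumption 1.*

*Put $a=(1-\rho)M$, $\omega^2=\lim\,[\Lambda+(1+\kappa)Ka^2]$ and $T=\lceil k/\sqrt{\log p}\,\rceil$. Whp, for all $t\le T$,*

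$$g_{jt}=\beta_j-\rho M+o(1)\quad(j\in R_t),\qquad g_{ht}=\rho M+o(1)\quad(h>k),$$

$$\sigma_t=(1+o(1))\sigma_0,\qquad \omega_t=\omega+o(1),\qquad \|f_t-y\|=o(\sigma_0).$$

*There is also a step $t^\circ<T$, determined by the training values of $x_0,\dots,x_k$, at which whp $\max_{j\in R_{t^\circ}}|\hat g_{jt^\circ}|\le a+o(1)$.*

*Proof.* Each $x_h$ has unit variance and has correlation $\mu$ with each true predictor. Two spurious predictors have correlation $\alpha\rho\le\mu$. So Assumption 1 holds.

Since $T=o(k)$, Lemma 5.1(a) shows that projecting out $J_t$ changes each remaining covariance by $o(1/k)$. Together with $k'=o(k)$, this gives the population scores. Lemma 5.1(c) then gives $\sigma_t^2=\lambda+(1+\kappa)ka^2+o(k)$.

Every true variable has $|g_{j0}|\le a+o(1)$. Hence

$$\|P_ty\|^2\le\frac{\sum_{j\in J_t}g_{j0}^2}{1-t\mu}\le T\,(a+o(1))^2 .$$

Also $\delta^2\sigma_t^2\le Ck/\log p=o(T)$. Therefore $\|y-f_t\|\le(a+o(1))\sqrt T=o(\sigma_0)$.

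The reductions in training error over the first $T$ steps sum to $\|y-f_T\|_c^2\le T(a+o(1))^2$. Let $t^\circ$ be the step with the smallest reduction. No remaining true variable offers a larger reduction at that step, and all the norms $\|w_{jt}\|_c$ are $1+o(1)$. □

**Lemma 5.5 (standard bounds).**

*(a) Let $\bar Z$ be the mean of $N$ iid centered variables with variance at most $\varsigma^2$ and sub-exponential norm at most $C\varsigma$. Then $\mathbb P(\sqrt N|\bar Z|>\varsigma z)\le2\exp\{-z^2/(2+C'z/\sqrt N)\}$, where $C'$ depends only on $C$.*

*(b) Let $Z\in\mathbb R^N$ be centered Gaussian, with $N\to\infty$ and covariance entries uniformly within $o(1)$ of those of the identity. Then $\max_iZ_i=(1+o_p(1))\sqrt{2\log N}$.*

*(c) For a standard Brownian motion $B$, and for $u>0$, $L\ge2$ and $z\ge1$,*

$$\mathbb P\Big(\sup_{u\le u'\le Lu}|B(u')|/\sqrt{u'}>z\Big)\le Cz^2(\log L)\,e^{-z^2/2}.$$

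*Proof.* Part (a) is Bernstein's inequality (Boucheron et al., 2013, Section 2.8). In (b), the upper bound is a union bound. The lower bound follows, after standardizing, from Slepian's comparison with an equicorrelated vector whose correlation tends to zero.

For (c), cover the range by $Cz^2\log L$ intervals with endpoint ratio $1+z^{-2}$. By the reflection principle, each contributes at most $2\exp\{-z^2/(2+2z^{-2})\}\le2e^{1/2}e^{-z^2/2}$. □

## Bibliography

Amiraz, C., Krauthgamer, R., and Nadler, B. (2021). Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise. *Information and Inference*, 10. arXiv:1905.12347.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, 46.

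Cai, T. T. and Wang, L. (2011). Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Transactions on Information Theory*, 57.

Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statistica Sinica*, 29. arXiv:1308.5390.

Fletcher, A. K. and Rangan, S. (2012). Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Transactions on Signal Processing*, 60. arXiv:1105.5853.

Fletcher, A. K., Rangan, S., and Goyal, V. K. (2009). Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Transactions on Information Theory*, 55.

Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. *Journal of Machine Learning Research*, 13.

Herzet, C., Soussen, C., Idier, J., and Gribonval, R. (2012). Coherence-based partial exact recovery condition for OMP/OLS. arXiv:1211.7283.

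Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, 21.

Joseph, A. (2013). Variable selection in high dimensions with random designs and orthogonal matching pursuit. *Journal of Machine Learning Research*, 14. arXiv:1109.0730.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88.

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50.

Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Transactions on Information Theory*, 53.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press. arXiv:1011.3027.

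Ward, R. (2009). Compressed sensing with cross validation. *IEEE Transactions on Information Theory*, 55. arXiv:0803.1845.

Wieczorek, J. (2018). *Model Selection and Stopping Rules for High-Dimensional Forward Selection*. PhD thesis, Carnegie Mellon University.

Wieczorek, J. and Lei, J. (2022). Model selection properties of forward selection and sequential cross-validation for high-dimensional regression. *Canadian Journal of Statistics*, 50.

Zhang, J., Chen, L., Boufounos, P. T., and Gu, Y. (2016). Cross validation in compressive sensing and its application of OMP-CV algorithm. arXiv:1602.06373.
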